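# Sharp Bounds for Sandwich Methods without Iterations in the Convex Multicriteria Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimum cost flow problems with a fixed number $q=d+1$ of convex criteria, scaled to $[0,1]$. The efficient frontier is approximated by solving $N$ subproblems fixed in advance, each minimizing a weighted sum of criteria under upper bounds on at most $s$ other criteria. We prove that the best worst-case Hausdorff error has the exact order $N^{-1/\max\{d-s,\,d/2\}}$. Hence $\lfloor q/2\rfloor$ side constraints are necessary and sufficient to match the order of the best iterative sandwich methods. The lower bound holds already for linear costs, and for moment criteria with dependent arc costs. When the last criterion is never constrained, we find the exponent for every family of allowed constraint sets. For two criteria this restriction costs exactly a logarithmic factor.

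**Keywords:** Multicriteria Network Flow Problem; Sandwich Algorithms; Efficient Frontier; Nonadaptive Methods; Lower Bounds

## 1. Introduction

Sandwich algorithms enclose a convex efficient frontier between two polyhedral bounds. Kostrzewska and Socha [1] proposed two such algorithms for bicriteria flow problems, one with error $O(N^{-2})$ after $N$ subproblems. They obtain the initial points either from a grid of weights or from a grid of constraints on the first criterion. They then add points one at a time, and they name the moment multicriterion as the next problem.

The order $N^{-2}$ cannot be improved (Rote [2]). For $d+1$ criteria the optimal order is $N^{-2/d}$, and it is attained by iterative methods (see e.g. [3,4]). One may still hope to remove the iterations, so that all subproblems can be solved in parallel. Fixed sets of weights were studied by Diakonikolas and Yannakakis [5] and by Lotov and Maiskaya [6]. They give only the order $N^{-1/d}$, a loss known for fixed samples since the work of Sonnevend [7]. The constructions of Dudley [8] and of Bronshtein and Ivanov [9] reach $N^{-2/d}$ without iterations, but they use Euclidean projections, which are nonlinear in all the criteria at once.

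Here we determine how far the initial step of [1] can be improved. We combine its two kinds of subproblems, as in the hybrid scalarization of Wendell and Lee [10], and we limit the number of side constraints, since these spoil the network structure. We obtain matching bounds for every number of criteria and every number of side constraints. As far as we know, only the case without side constraints and the general bound $N^{-2/d}$ were known before.

Section 2 states the problem and Section 3 describes the method. Section 4 gives its convergence rate and the lower bounds. Examples, including the moment multicriterion, follow in Section 5, and conclusions in Section 6. The Appendix contains the proofs of the lemmas and theorems.

## 2. Problem Statement

Let $X\neq\emptyset$ be the polytope of feasible flows in a directed network. Let $d\ge1$, $q=d+1$ and $[q]=\{1,\dots,q\}$. We consider the problem

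$$\min\ f(x)=[f_1(x),\dots,f_q(x)]^T\quad\text{s.t. } x\in X,\tag{1}$$

where the functions $f_i:X\to[0,1]$ are continuous and convex. The efficient frontier is the set of minimal points of the closed convex set $U=f(X)+R^q_+$.

We write $\mathbf 1$ for the vector of ones and $e_i$ for the unit vectors. A subscript $S$ denotes projection onto the coordinates in $S$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $q$.

For a finite set $P\subset f(X)$ let $U_P=\operatorname{conv}P+R^q_+$. The *error* $\delta(P)$ is the least $t\ge 0$ with $U\subset U_P-t\mathbf 1$, and $\delta(\emptyset)=\infty$. This is the Hausdorff distance between $U$ and $U_P$ in the maximum norm. Put $\mu(w)=\min_{x\in X}w\cdot f(x)$ and $\Lambda=\{w\in R^q_+:\|w\|_1=1\}$. The separation theorem gives

$$\delta(P)=\max_{w\in\Lambda}\Big(\min_{y\in P}w\cdot y-\mu(w)\Big).\tag{2}$$

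A *hybrid problem* of *type* $S\subsetneq[q]$ has the form

$$\min\ v\cdot f(x)\quad\text{s.t. } x\in X,\quad f_i(x)\le a_i\ \ (i\in S),\tag{3}$$

where $v\in R^q_+\setminus\{0\}$ and $v_S=0$. For $q=2$ the types $\emptyset$ and $\{1\}$ correspond to problems (5) and (6) of [1].

A *design* is a list of hybrid problems whose parameters $S,a,v$ do not depend on the instance. A *run* takes an arbitrary optimal solution of each feasible problem on the list, and $P$ consists of their images under $f$. The error of a design is the supremum of $\delta(P)$ over all instances and runs.

For a family $\mathcal F$ of types, $E_{\mathcal F}(N)$ is the infimum of the errors of designs with at most $N$ problems, all with types in $\mathcal F$. For $0\le s\le d$ we write $E_s(N)$ when $\mathcal F$ consists of all types with $|S|\le s$, and we put

$$\kappa_s=\max\{d-s,\ d/2\}.$$

## 3. The Hybrid Sandwich Method

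### 3.1. Initial Set of Points

Let $j\in[q]$, $J=[q]\setminus\{j\}$, $S\subset J$ and $\xi\in[0,2]^J$. We denote by $H(j,S,\xi)$ the hybrid problem

$$\min\ f_j(x)+\sum_{i\in J\setminus S}\xi_if_i(x)\quad\text{s.t. } x\in X,\quad f_i(x)\le\xi_i\ \ (i\in S).$$

We take the parameters $\xi$ from a set without large empty boxes. Such sets go back to Rote and Tichy [11]. By a bound of Larcher (see [12]), for every $M$ there are $M$ points in $[0,1]^d$ such that every axis-parallel box in the cube avoiding them has volume at most $2^{7d+1}/M$. For $d=1$, equally spaced points suffice.

After scaling, we obtain an $M$-point set $Q_M$ which meets every axis-parallel box in $[0,2]^d$ of volume at least $2^{8d+2}/M$. We index its coordinates by $J$ in increasing order.

### 3.2. Error Analysis

Fix $0<\epsilon\le1$ and $w\in[0,1]^q$ with $w_j=1$. Call a hybrid problem *good* if it is feasible and all its optimal solutions satisfy $w\cdot f(x)\le\mu(w)+\epsilon$. Every vector in $\Lambda$ is a multiple of such a $w$ by a factor at most 1. So, by (2), a design has error at most $\epsilon$ if it contains a good problem for each $j$ and $w$.

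Let $y^*\in f(X)$ satisfy $w\cdot y^*=\mu(w)$, and define

$$\Gamma=\{y\in U\cap[0,2]^q:\ w\cdot y\le\mu(w)+\epsilon\},\qquad K=\tfrac12(y^*+\Gamma),\qquad Z=\Gamma_J-\Gamma_J .$$

Raising each coordinate of $y^*$ in $J$ by at most $\epsilon/d$ gives a point of $\Gamma$. Therefore

$$[-\epsilon/d,\epsilon/d]^J\subset Z\subset[-2,2]^J.\tag{4}$$

**Lemma 1**

Let $S\subset J$, $T=J\setminus S$, $\xi\in[0,2]^J$ and $u=\xi_T-w_T$. Suppose that $\xi_S\in K_S$, and that $|u\cdot z_T|\le\epsilon/4$ for all $z\in Z$ with $z_S=0$. Then $H(j,S,\xi)$ is good.

Proof: See Appendix.

Thus a bound may be imprecise in a direction in which the cap $\Gamma$ is long, and a weight may be imprecise in a direction in which it is short. Playing a cap against its polar is an idea used by Arya, da Fonseca and Mount [13]. A hybrid problem lets us make this choice separately in each coordinate. The next lemma sorts the coordinates by Gaussian elimination with complete pivoting.

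**Lemma 2**

The elements of $J$ can be labelled $1,\dots,d$ so that the following holds. There are numbers $2\ge r_1\ge\dots\ge r_d\ge\epsilon/d$ and a lower triangular matrix $L$, with unit diagonal and entries in $[-1,1]$, such that

(i) $K_J$ contains a translate of $L\big(\prod_{l}[-\frac{r_l}{4d},\frac{r_l}{4d}]\big)$;

(ii) if $z\in Z$ and $z_1=\dots=z_{l-1}=0$, then $\|z\|_\infty\le r_l$;

(iii) $|(L^{-1}z)_l|\le2^{l-1}r_l$ for all $z\in Z$ and all $l$.

Proof: See Appendix.

### 3.3. The Hybrid Algorithm (HA)

Put $\beta=1/(d\,2^{d+1})$.

**Input:** An accuracy $\epsilon\in(0,1]$ and a limit $s\in\{0,\dots,d\}$ on the number of side constraints.

**Step 1.** Put $M=\lceil2^{8d+2}(2/\beta)^d\epsilon^{-\kappa_s}\rceil$. Put $\Sigma=\{s\}$ if $s<d/2$, and $\Sigma=\{\lfloor d/2\rfloor,\lceil d/2\rceil\}$ otherwise.

**Step 2.** Solve independently all problems $H(j,S,\xi)$ with $j\in[q]$, $S\subset[q]\setminus\{j\}$, $|S|\in\Sigma$ and $\xi\in Q_M$. Let $P$ be the set of points obtained.

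**Step 3.** Return the inner bound $U_P$ and the outer bound $U_P-\epsilon\mathbf 1$.

## 4. Convergence of the Algorithm and Lower Bounds

**Theorem 1**

HA solves at most $C\epsilon^{-\kappa_s}$ hybrid problems, each with at most $s$ side constraints. For every problem (1) and every run, $U_P\subset U\subset U_P-\epsilon\mathbf 1$.

Proof: See Appendix.

The matching lower bound covers a much larger class of subproblems. A *scalarization of rank at most $k$* is a problem $\min_{x\in X}\Psi(Bf(x))$, where $B$ is a matrix of rank at most $k$ and $\Psi$ is any function with values in $R\cup\{+\infty\}$. Problem (3) has rank at most $|S|+1$: the rows of $B$ are $v$ and the vectors $e_i$, $i\in S$.

By a *parallel instance* we mean one unit of flow sent between two nodes along parallel arcs of capacity 1. The criteria are linear, and every arc has a cost vector in $[0,1]^q$.

**Theorem 2**

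(a) Let $0\le s<d$, and fix $N$ scalarizations of rank at most $s+1$. There is a parallel instance with $2q+1$ arcs in which deleting one particular arc changes none of the $N$ optimal values, but moves $U$ by at least $cN^{-1/(d-s)}$ in the Hausdorff distance. If the scalarizations are hybrid problems with at most $s$ side constraints, then no optimal solution uses this arc, and every run has $\delta(P)\ge cN^{-1/(d-s)}$.

(b) For every $N$ there is a parallel instance in which $\delta(P)\ge cN^{-2/d}$ whenever $|P|\le N$.

Proof: See Appendix.

Part (b) is the classical paraboloid example, included for completeness. In part (a) the minimum of $f_i$ always has the cost vector $\mathbf 1-e_i$. So it does not help to compute the lexicographical minima first, as is done in [1].

**Corollary 1**

For all $N\ge1$ and $0\le s\le d$,

$$cN^{-1/\kappa_s}\le E_s(N)\le CN^{-1/\kappa_s}.\tag{5}$$

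In particular, the optimal order $N^{-2/d}$ is attained if and only if $s\ge\lfloor q/2\rfloor$.

This follows from Theorems 1 and 2. For small $N$ we use the fact that one weighted sum already gives $\delta(P)\le1$.

In [1] the last criterion is nonlinear and is never constrained. Under this convention we can treat every family of types. For a nonempty family $\mathcal F$ of subsets of $[d]$, let $\Pi_{\mathcal F}\subset[0,1]^d$ be the convex hull of their indicator vectors, and put

$$\kappa(\mathcal F)=\frac d2+\min_{m\in\Pi_{\mathcal F}}\big\|m-\tfrac12\mathbf 1\big\|_1=\min_{m\in\Pi_{\mathcal F}}\sum_{i=1}^d\max\{m_i,1-m_i\}.\tag{6}$$

**Theorem 3**

For every nonempty family $\mathcal F$ of subsets of $[d]$ and all $N\ge2$,

$$cN^{-1/\kappa(\mathcal F)}\le E_{\mathcal F}(N)\le C\big((\log N)^q/N\big)^{1/\kappa(\mathcal F)}.$$

Proof: See Appendix.

So $\mathcal F$ has the optimal exponent exactly when some probability distribution on $\mathcal F$ constrains each of the first $d$ criteria with probability $1/2$. A logarithmic factor can be unavoidable, and this happens for the two subproblems of [1].

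**Theorem 4**

Let $q=2$ and $\mathcal F=\{\emptyset,\{1\}\}$. Then for all $N\ge2$,

$$c\,\frac{\log N}{N^2}\le E_{\mathcal F}(N)\le C\,\frac{\log N}{N^2}.$$

Proof: See Appendix.

**Remark 1**

By Corollary 1, the logarithm disappears if the type $\{2\}$ is also allowed. Unlike Theorem 2(a), the lower bound in Theorem 4 uses the fact that the end points of the frontier are not known in advance.

## 5. Examples

Table 1 lists some values of (6).

**Table 1.** Four criteria. Up to logarithms, accuracy $\epsilon$ takes $\epsilon^{-\kappa}$ subproblems.

| Allowed types | $\kappa$ |
|---|---|
| any single type | $3$ |
| all subsets of $\{1,2\}$ | $2$ |
| $\emptyset,\{1\},\{2\},\{3\}$ | $2$ |
| $\{1\},\{2,3\}$ | $3/2$ |

**Example 1**

The constant in HA is large. If all types are allowed, uniform grids give a small one. Let $h=1/k$ for an integer $k\ge1$, and take all $q(2k+2)^d$ problems $H(j,S,\xi)$ with $\xi\in\{0,h,\dots,1\}^J$. We claim that every run has

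$$\delta(P)\le d/(4k^2).$$

Let $w,j,y^*$ be as in Section 3.2. For $i\in J$, choose a grid interval $[p_i,p_i+h]$ containing $w_i$, and an end point $a_i$ of a grid interval containing $y^*_i$. Put

$$\Phi(y)=y_j+\sum_{i\in J}\max\{p_i(y_i-a_i),\,(p_i+h)(y_i-a_i)\}.$$

Then $\Phi(y)=w\cdot y-w_J\cdot a+\sum_i\psi_i(y_i)$, where $\psi_i(y_i)\ge0$ is the $i$-th maximum minus $w_i(y_i-a_i)$.

The two choices of $a_i$ give values of $\psi_i(y_i^*)$ of the form $(1-\alpha)\theta h^2$ and $\alpha(1-\theta)h^2$, with $\alpha,\theta\in[0,1]$. We take the smaller one, which is at most $h^2/4$. Then every minimizer $y$ of $\Phi$ on $U$ satisfies $w\cdot y\le\mu(w)+dh^2/4$.

Minimizers exist because $\Phi$ is nondecreasing. Choose a minimizer $y$ for which $S=\{i\in J:y_i=a_i\}$ is maximal. For $i\notin S$ let $v_i=\partial_i\Phi(y)$. Problem (3) with these parameters is feasible and belongs to the design.

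Let $x$ be any of its optimal solutions, and let $y'\in U$ be $f(x)$ with the coordinates in $S$ raised to $a_S$. Then $v\cdot y'\le v\cdot y$. So $\Phi$ does not increase along the segment from $y$ to $y'$, up to the first point at which another coordinate reaches its $a_i$. By the maximality of $S$ there is no such point. Hence $y'$ minimizes $\Phi$, and the claim follows from $f(x)\le y'$ and (2).

**Example 2**

The lower bound in (5) also holds for the moment multicriterion. Take a parallel instance from the proof of Theorem 2, and denote its linear criteria by $\ell_1,\dots,\ell_q$.

Let $\omega$ be uniform on $[q]$. The Vandermonde matrix is invertible, so for each arc $e$ there is a function $W_e$ of $\omega$ such that $E[k\omega^{k-1}W_e]$ is the $k$-th cost of $e$ for all $k\in[q]$. Moreover, $|W_e|$ is bounded in terms of $q$.

Give the arc $e$ the random cost $Y_e=\omega+\gamma W_e$, which is positive for small $\gamma>0$. Since $\sum_ex_e=1$,

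$$E[(Y^Tx)^k]=E[\omega^k]+\gamma\ell_k(x)+\gamma^2R_k(x),\qquad 0\le R_k(x)\le C .$$

The normalized moments

$$f_k(x)=\frac{E[(Y^Tx)^k]-E[\omega^k]}{\gamma(1+C\gamma)}$$

are convex, take values in $[0,1]$, and differ from $\ell_k$ by at most $C\gamma$. By (2), the error of a given set of flows changes by at most $2C\gamma$. So the bound of Theorem 2(b) persists for small $\gamma$.

For part (a), use $\eta$, $w$ and $x_0$ from its proof, and take $C\gamma\le\eta/32$. If $x_0\ge1/2$, the second rerouting in that proof lowers each $\ell_i$, $i\in S$, by at least $\eta/8$, and lowers $v\cdot\ell$ by at least $\eta\|v\|_1/8$. It therefore keeps (3) feasible for $f$ and strictly improves the objective.

Hence every optimal solution has $x_0<1/2$, and its value of $w\cdot\ell$ exceeds the minimum by at least $\eta/8$. Every run then has $\delta(P)\ge\eta/16\ge cN^{-1/(d-s)}$.

## 6. Conclusions

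For a fixed number of convex criteria in $[0,1]$, an initial set of hybrid problems can have the same worst-case order as the best iterative sandwich method. This is possible exactly when $\lfloor q/2\rfloor$ criteria may be constrained at once. Below this threshold, each further reduction of the limit by one multiplies the number of subproblems by the order $1/\epsilon$.

We have not determined the power of the logarithm in Theorem 3 for general families, or the best dependence of the constants on $q$. The arc costs in Example 2 are dependent, and the case of independent costs remains open.

## Appendix

### Proof of Lemma 1

Let $v$ be the weight vector of $H(j,S,\xi)$. Take $y\in K$ with $y_S=\xi_S$. Then $y\in\Gamma$ and $w\cdot y\le\mu(w)+\epsilon/2$. Since $y\in U$, the problem is feasible and its optimal value is at most $v\cdot y$.

Let $x$ be optimal, and let $y'$ be $f(x)$ with the coordinates in $S$ raised to $\xi_S$. Then $y'\in U\cap[0,2]^q$ and $v\cdot y'\le v\cdot y$.

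Suppose that $w\cdot y'>\mu(w)+\epsilon$. The segment $[y,y']$ then contains a point $y''\in\Gamma$ with $w\cdot y''=\mu(w)+\epsilon$. The vector $z=(y''-y)_J$ lies in $Z$ and has $z_S=0$. Therefore

$$0\ge v\cdot(y''-y)=w\cdot(y''-y)+u\cdot z_T\ge\epsilon/2-\epsilon/4,$$

a contradiction. Thus $w\cdot f(x)\le w\cdot y'\le\mu(w)+\epsilon$. ■

### Proof of Lemma 2

The set $Z$ is compact, convex and symmetric about 0. Suppose that the labels $1,\dots,l-1$ have been assigned. Among the vectors of $Z$ vanishing in these coordinates, choose $z^l$ with the largest norm $r_l=\|z^l\|_\infty$. Give the label $l$ to a coordinate attaining this norm, and choose the sign of $z^l$ so that $z^l_l=r_l$.

Let $z^l/r_l$ be the $l$-th column of $L$. The form of $L$, the monotonicity of $r_l$ and (ii) are immediate. The bounds on $r_l$ follow from (4).

For each $l$, the convex set $\Gamma_J$ contains a translate of the segment $[-z^l/2,z^l/2]$. It therefore contains the Minkowski average of these $d$ translates. Since $K_J$ is a translate of $\frac12\Gamma_J$, this proves (i).

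For (iii), let $t=L^{-1}z$ and $\zeta^l=\sum_{k\ge l}t_kz^k/r_k$. Then $\zeta^1=z\in Z$. The first $l-1$ coordinates of $\zeta^l$ vanish, and its $l$-th coordinate is $t_l$. If $\zeta^l\in2^{l-1}Z$, then $|t_l|\le2^{l-1}r_l$ by (ii), and so $\zeta^{l+1}=\zeta^l-t_lz^l/r_l\in2^lZ$. Induction completes the proof. ■

### Proof of Theorem 1

HA solves at most $q2^dM$ problems. Fix $w$ and $j$ as in Section 3.2, use the labels of Lemma 2, and put $r_0=2$ and $r_{d+1}=\epsilon/d$. Let $0\le k\le d$, $S=\{1,\dots,k\}$, $T=J\setminus S$ and $r_{k+1}\le r\le r_k$.

Forward substitution in the leading $k\times k$ block of $L$ gives $\|L_{SS}^{-1}b\|_\infty\le2^{k-1}\|b\|_\infty$. By (i), $K_S$ therefore contains an axis-parallel cube of side $r/(d2^k)\ge\beta r$.

Let $u\in[0,\beta\epsilon/r]^T$. Since $\beta\epsilon/r\le\beta d\le1/4$, we have $w_T+u\in[0,2]^T$. By (ii), $|u\cdot z_T|\le d\beta\epsilon\le\epsilon/4$ for all $z\in Z$ with $z_S=0$.

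By Lemma 1, $H(j,S,\xi)$ is good for all $\xi$ in an axis-parallel box in $[0,2]^J$ of volume

$$V(k,r)=\beta^d\epsilon^{d-k}r^{2k-d}.$$

There are three cases.

1. If $s<d/2$, then $r\le2$ gives $V(s,r)\ge(\beta/2)^d\epsilon^{d-s}$.
2. If $s\ge d/2$ and $d$ is even, then $V(d/2,r)=\beta^d\epsilon^{d/2}$.
3. If $s\ge d/2$ and $d=2k+1$, then $r=r_{k+1}$ is admissible for both $k$ and $k+1$, and $V(k,r)V(k+1,r)=\beta^{2d}\epsilon^d$.

In every case some type used by HA has a box of good parameters with volume at least $(\beta/2)^d\epsilon^{\kappa_s}\ge2^{8d+2}/M$. This box meets $Q_M$. Hence $\delta(P)\le\epsilon$. ■

### Proof of Theorem 2

(a) Enlarge the row space of each matrix $B$ to a subspace of dimension $s+1$. Put

$$\theta=\tfrac12\big(2Nq^{q/2}\big)^{-1/(d-s)},\qquad\eta=\theta/(16q^2).$$

The cube $[1,2]^q$ has diameter $\sqrt q$. So its points within Euclidean distance $\theta$ of one such subspace have volume at most $q^{(s+1)/2}(2\theta)^{d-s}\le1/(2N)$. Hence some $\nu\in[1,2]^q$ is at distance at least $\theta$ from all $N$ subspaces. For each $B$ there is then a unit vector $z$ with $Bz=0$ and $\nu\cdot z\ge\theta$.

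Let $\Delta=\{y\ge0:\nu\cdot y=1\}$. This simplex has the vertices $e_i/\nu_i$, and all coordinates of its barycentre $\bar y$ are at least $1/(2q)$. The instance has

- $q$ *simplex arcs* with costs $\frac14(\mathbf 1+e_i/\nu_i)$,
- $q$ *outer arcs* with costs $\mathbf 1-e_i$,
- one *hidden arc* with cost $\frac14(\mathbf 1+\bar y-\eta\mathbf 1)$.

Fix $B$ and its vector $z$. Put

$$t=\frac{2\eta\|\nu\|_1}{\nu\cdot z}\le\frac1{4q},\qquad y'=\bar y-2\eta\mathbf 1+tz.$$

Then $\nu\cdot y'=1$ and $y'_i\ge\frac1{2q}-2\eta-\frac1{4q}\ge0$. So $y'$ and $y''=\frac12(\bar y+y')$ lie in $\Delta$, and

$$By''=B(\bar y-\eta\mathbf 1),\qquad By'=B(\bar y-\eta\mathbf 1)-\eta B\mathbf 1 .$$

Let $x_0$ be the flow on the hidden arc. Rerouting it to the simplex arcs according to the barycentric coordinates of $y''$ leaves $Bf(x)$ unchanged. So deleting the hidden arc changes no optimal value.

Rerouting it according to $y'$ changes $Bf(x)$ by $-\frac14x_0\eta B\mathbf 1$. For a hybrid problem all entries of $B\mathbf 1$ are positive. This second rerouting then preserves feasibility, and it strictly lowers the objective if $x_0>0$. Hence $x_0=0$ in every optimal solution.

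Finally, let $w=\nu/\|\nu\|_1$. All simplex arcs have the same $w$-weighted cost. The outer arcs cost at least as much, because $3\sum_{k\ne i}\nu_k-\nu_i\ge1$. The hidden arc costs $\eta/4$ less. So deleting it moves $U$ by at least $\eta/4$, and by (2) flows avoiding it have error at least $\eta/4\ge cN^{-1/(d-s)}$.

(b) Let $k=\lfloor N^{1/d}\rfloor+1$, and divide $[0,1]^d$ into $k^d>N$ equal cubes. For each centre $b$ introduce an arc with cost $y^b=(b,\|\mathbf 1-b\|_2^2/d)$. By convexity, every $y\in f(X)$ satisfies $y_q\ge\|\mathbf 1-y_{[d]}\|_2^2/d$.

The interior of some cube contains no point $y_{[d]}$ with $y\in P$. For its centre $b$ put $w=(2(\mathbf 1-b)/d,\,1)$. Then for all $y\in P$,

$$w\cdot y-w\cdot y^b\ge\|y_{[d]}-b\|_2^2/d\ge1/(4dk^2).$$

Since $\|w\|_1\le3$, we obtain $\delta(P)\ge1/(12dk^2)\ge cN^{-2/d}$. ■

### Proof of Theorem 3

Write $\kappa=\kappa(\mathcal F)$.

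*Lower bound.* Apply the minimax theorem to $\sum_i(m_i\alpha_i+(1-m_i)(1-\alpha_i))$ on $\Pi_{\mathcal F}\times[0,1]^d$. By (6), there is $\alpha\in[0,1]^d$ with

$$\sum_{i\in S}\alpha_i+\sum_{i\in[d]\setminus S}(1-\alpha_i)\ge\kappa\quad\text{for all }S\in\mathcal F.\tag{7}$$

Put $\eta=N^{-1/\kappa}$, $\rho_i=\eta^{\alpha_i}/8$ and $\tau_i=\eta^{1-\alpha_i}/8$. Choose all $b_i$ and $p_i$ independently and uniformly in $[1/4,3/4]$. Let $\psi(t)=t^2/2$ for $|t|\le1$, and $\psi(t)=|t|-1/2$ otherwise.

Send one unit of flow through $d$ pairs of parallel arcs connected in series. Let $x_i\in[0,1]$ be the flow on the first arc of the $i$-th pair. Define $f_i(x)=x_i$ for $i\le d$, and

$$f_q(x)=\frac1d\sum_{i=1}^d\Big[p_i(1-x_i)+\rho_i\tau_i\,\psi\Big(\frac{x_i-b_i}{\rho_i}\Big)\Big].$$

This function is convex and differentiable, and takes values in $[0,1]$. It satisfies $|d\,\partial_if_q+p_i|\le\tau_i$, so $\partial_if_q<0$.

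Suppose that problem (3) has an optimal solution $x$ in the box $A=\prod_i(b_i-\rho_i,b_i+\rho_i)\subset(0,1)^d$. Then $v_q>0$, since otherwise decreasing some $x_i$ improves the objective. For $i\in S$ we have $x_i=a_i$, since otherwise increasing $x_i$ improves it. For $i\in[d]\setminus S$ we have $v_i+v_q\partial_if_q(x)=0$. Thus

$$|a_i-b_i|\le\rho_i\ \ (i\in S),\qquad|dv_i/v_q-p_i|\le\tau_i\ \ (i\in[d]\setminus S).$$

By (7), this event has probability at most

$$\prod_{i\in S}4\rho_i\prod_{i\in[d]\setminus S}4\tau_i\le2^{-d}\eta^\kappa<1/N.$$

So for some $b$ and $p$, no problem of the design has an optimal solution in $A$.

For $w=(p/d,1)$ we have

$$w\cdot f(x)-\mu(w)=\frac{\eta}{64d}\sum_i\psi\Big(\frac{x_i-b_i}{\rho_i}\Big),$$

which is at least $\eta/(128d)$ outside $A$. Since $\|w\|_1\le2$, every run has $\delta(P)\ge\eta/(256d)$.

*Upper bound.* Let $0<\epsilon\le1$. First suppose that $w\in[1/4,1]^q$ and $w_q=1$. Apply Lemma 2 with $j=q$, relabelling $\mathcal F$ accordingly. Let $S\in\mathcal F$ and $T=J\setminus S$.

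All principal submatrices of $L$ and $L^{-1}$ have determinant 1. By (i), $K_S$ therefore contains a parallelepiped of volume $\prod_{l\in S}(r_l/(2d))$.

Let $t\in R^J$ satisfy $t_S=0$ and $|t_l|\le\beta\epsilon/(2r_l)$ for $l\in T$. Define $\tilde u$ by $\tilde u\cdot z=t\cdot L^{-1}z$ for all $z$. By (iii), $|\tilde u\cdot z|\le\epsilon/(4d)$ on $Z$, and then (4) gives $\|\tilde u\|_\infty\le1/4$.

So $u=\tilde u_T$ satisfies the inequality in Lemma 1, and $w_T+u\in[0,2]^T$. These vectors $u$ fill a parallelepiped of volume $\prod_{l\in T}(\beta\epsilon/r_l)$. Hence $H(q,S,\xi)$ is good for all $\xi$ in a parallelepiped in $[0,2]^d$ of volume at least

$$V_S=\beta^d\prod_{l\in S}r_l\prod_{l\in T}\frac{\epsilon}{r_l}.$$

Let $m$ attain the minimum in (6). Write it as a convex combination of indicator vectors with coefficients $\lambda_S$. Since $\epsilon/d\le r_l\le2$,

$$\max_{S\in\mathcal F}V_S\ge\prod_{S\in\mathcal F}V_S^{\lambda_S}=\beta^d\prod_{l=1}^d\epsilon^{1-m_l}r_l^{2m_l-1}\ge\Big(\frac\beta{2d}\Big)^d\epsilon^\kappa=:\tau .$$

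Parallelepipeds are intersections of $2d$ halfspaces, so their VC-dimension is bounded in terms of $d$. The ε-net theorem [14] then gives a set $Q$ of $O(\tau^{-1}\log(1/\tau))$ points which meets every parallelepiped in $[0,2]^d$ of volume at least $\tau$. The problems $H(q,S,\xi)$ with $S\in\mathcal F$ and $\xi\in Q$ thus include a good one for each $w$ considered so far.

Now let $w\in\Lambda$ be arbitrary, and put $\tilde w_i=\max\{w_i,\epsilon\}$. Choose integer powers of two $\sigma_i\in(\epsilon/2,1]$ such that $\tilde w_i/\sigma_i\in(1/2,1]$ for $i\le d$, and $\tilde w_q/\sigma_q\in[1,2)$. The vector $(\tilde w_i/\sigma_i)_i$, divided by its last coordinate, lies in $[1/4,1]^q$.

The above design, applied to the criteria $\sigma_if_i$, therefore returns a flow $x$ with $\tilde w\cdot f(x)\le\mu(\tilde w)+2\epsilon$. It follows that $w\cdot f(x)\le\mu(w)+(q+2)\epsilon$.

A hybrid problem for the scaled criteria is a hybrid problem of the same type for $f$. Since $\max_i\sigma_i\ge1/(2q)$, only $O(\log^d(2/\epsilon))$ vectors $\sigma$ occur. Using all of them gives a design with $O(\epsilon^{-\kappa}\log^q(2/\epsilon))$ problems and error at most $(q+2)\epsilon$.

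Take $\epsilon=C((\log N)^q/N)^{1/\kappa}$ with $C$ large. If this exceeds 1, a single problem with all $a_i=1$ suffices. ■

### Proof of Theorem 4

A problem of type $\{1\}$ is determined by its bound $a$. A problem of type $\emptyset$ is determined by its ratio $v_1/v_2\in[0,\infty]$.

*Lower bound.* Put $h=1/(N+1)$ and $R=(N+1)^h\le2$. By the pigeonhole principle, some interval $(b,b+h)\subset(0,1)$ contains no bound of the design. Likewise, some interval $(t,Rt)\subset(1,N+1)$ contains no ratio.

Let $t'=(1+R)t/2$, and take the parallel instance with the three cost vectors

$$(b,\ ht'),\qquad(b+h/2,\ ht/2),\qquad(b+h,\ 0).$$

They lie in $[0,1]^2$, and the two edges of the frontier have slopes $-Rt$ and $-t$. So in every feasible problem of the design, sending the whole flow along the first or along the third arc is optimal.

For the weight $(t',1)$ these two arcs have equal cost, and the middle arc is cheaper by $ht(R-1)/4$. Since $1+t'\le5t/2$, some run has

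$$\delta(P)\ge\frac{h(R-1)}{10}\ge\frac{\ln(N+1)}{10(N+1)^2}.$$

*Upper bound.* Let $k\ge2$ and $R=k^{2/k}$. Use the bounds $i/k$, the ratios $i/k$ and the ratios $R^i$, for $0\le i\le k$. This makes at most $3k+3$ problems.

Let $0\le t\le k^2$, and let $y^*\in f(X)$ minimize $ty_1+y_2$. Let $t_0$ be the largest ratio of the design not exceeding $t$, and let $y^0$ be the point returned for it. Let $a$ be the smallest bound with $a\ge y_1^*$. We claim that some $y\in P$ satisfies

$$y_1\le a,\qquad t_0y_1+y_2\le t_0y^*_1+y^*_2.\tag{8}$$

If $y^0_1\le a$, take $y=y^0$. Otherwise the segment $[y^*,y^0]\subset U$ contains a point $z$ with $z_1=a$. This point satisfies (8), and the problem with bound $a$ returns a point $y\le z$.

By (8),

$$ty_1+y_2-(ty_1^*+y_2^*)\le(t-t_0)(y_1-y_1^*)\le(t-t_0)/k.$$

For $w=(t,1)/(1+t)$, the difference in (2) is therefore at most

$$\frac1k\max\Big\{\frac1k,\ R-1\Big\}=O\Big(\frac{\log k}{k^2}\Big).$$

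Every other $w\in\Lambda$ is within $\|\cdot\|_1$-distance $2/k^2$ of the weight with $t=k^2$, which adds at most $2/k^2$ to the difference. For $N\ge9$ take $k=\lfloor N/3\rfloor-1$. For smaller $N$ use one weighted sum. ■
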